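# A Short Proof of the Limit Theorem for the Root Density Estimator

Claude

*Autonomous unpublished manuscript*

> "Better say little, but say it well."
> Koz'ma Prutkov

**Abstract**

The root density estimator fits the square of a finite orthonormal expansion to a sample by maximum likelihood. Bogdanov's main result is that the estimated state vector is asymptotically normal and efficient, with a covariance that does not depend on the basis. A direct proof is given here in three short steps, using the arithmetic–geometric mean inequality, the inequality $(t+2)^2\ge0$, and an exact rearrangement of the likelihood equation. The only limit theorems used are the law of large numbers and the central limit theorem. The proof covers the global maximum of the likelihood, allows the psi function to have zeros, and requires no smoothness or extra moments. The confidence cone and the chi-square criteria follow at once. The same steps also apply to mutually complementing quantum experiments.

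**Introduction**

Let $\varphi=(\varphi_0,\dots,\varphi_{s-1})^T$ be real orthonormal functions on a measure space, with $s\ge2$ fixed. Each unit vector $c$, called a state vector, defines a psi function and a density:

$$\psi_c=c\cdot\varphi,\qquad p_c=\psi_c^2. \tag{I.1}$$

Suppose that $n$ independent observations have density $p_a$, and let $\hat c$ be the maximum likelihood estimator of $a$. The main result of Bogdanov [1, Secs. 5–6] is that

$$2\sqrt n\,(\hat c-a)\Rightarrow N(0,\,I-aa^T),\qquad 4n\bigl(1-(\hat c\cdot a)^2\bigr)\Rightarrow\chi^2_{s-1}, \tag{I.2}$$

and that this limit attains the Fisher information bound. Here $I$ is the unit matrix and $\Rightarrow$ denotes convergence in distribution.

In [1], and again in [2], the information matrix is computed and inverted, while the limit law itself is taken from general likelihood theory. Squared Hermite series were used earlier by Gallant and Nychka [3]. The recent study of squared families by Tsuchida et al. [4] also appeals to standard results for asymptotic normality.

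The usual proof of those results combines Wald's consistency argument [5] with an expansion of the log likelihood. The expansion is justified by Cramér's domination conditions [6] or by a Lipschitz condition on $\ln p_c$ [7, Theorem 5.39]. Both conditions fail in the most basic example of (I.1). Take the first two Chebyshev–Hermite functions and the Gaussian state $a=(1,0)$. Then $\psi_c=(c_0+\sqrt2c_1x)\varphi_0$, so any neighborhood of $a$ contains, for every sufficiently large $x$, a vector with $\ln p_c(x)=-\infty$. Zeros also divide the sphere into many regions, each with its own local maximum of the likelihood. Friedman, Sturmfels and Wiesmann [8] describe this structure for discrete models.

The general methods that tolerate zeros are heavier. One studies the likelihood ratio as a random field [9]. Another obtains a rate of convergence from entropy bounds and maximal inequalities [10–12], and then requires a uniform version of Le Cam's quadratic expansion [13].

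The proof below needs no entropy bounds, expansion of the logarithm, local coordinates, or inversion of the information matrix. It borrows three ideas:

- Passing to the square root of the likelihood ratio is a classical way to prove consistency; see [11].
- Pollard [14] emphasized that normalization of the square root supplies the quadratic term.
- The last step follows Owen's treatment of the Lagrange multiplier in empirical likelihood [15].

The contribution here is to join these ideas through the elementary bound (2.3), which controls all the local maxima that could be global. Gassiat [16] gives inequalities in a similar spirit, involving suprema of empirical processes.

Sections 1 and 2 contain the entire proof. The remaining sections give consequences, explain the hypotheses, and treat complex state vectors.

## 1. Likelihood Equation and Fisher Information

Two conditions are left implicit in [1]. Section 4 shows why they are needed.

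**(A)** The vector $\varphi$ vanishes almost everywhere on the set $\{\psi_a=0\}$.

Call an orthogonal matrix $U$ a *symmetry* if $U\varphi(x)=\pm\varphi(x)$ almost everywhere, where the sign may depend on $x$. Then $U^2=I$ and $p_{Uc}=p_c$ for all $c$. The symmetries form a group of involutions, so they commute and are finite in number.

**(B)** If $p_b=p_a$ almost everywhere, then $Ub=a$ for some symmetry $U$.

In the Chebyshev–Hermite basis both conditions hold for every $a$. Indeed, a nonzero polynomial has finitely many zeros and is determined up to sign by its square. In the histogram basis every diagonal matrix of signs is a symmetry, so (B) always holds, and (A) says that each bin has positive probability.

The data cannot distinguish the vectors $U\hat c$. When comparing a global maximizer with $a$, we therefore take the version nearest to $a$. Maximizers are always chosen measurably.

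Assume (A). To an observation $x$ attach the vector

$$y=\frac{\varphi(x)}{\psi_a(x)},$$

which is defined almost surely. Orthonormality gives

$$a\cdot y=1,\qquad \mathbb E\,y=\int\varphi\,\psi_a=a,\qquad \mathbb E\,yy^T=\int_{\psi_a\ne0}\varphi\varphi^T=I. \tag{1.1}$$

Write $\langle\,\cdot\,\rangle$ for the average over the sample $y_1,\dots,y_n$. By the central limit theorem,

$$z=\langle y\rangle-a\quad\text{satisfies}\quad\sqrt n\,z\Rightarrow N(0,\,I-aa^T). \tag{1.2}$$

The likelihood $L(c)=\prod_kp_c(x_k)$ satisfies $L(c)/L(a)=\prod_k(c\cdot y_k)^2$. At a maximizer $\hat c$ this product is at least one. The arithmetic–geometric mean inequality therefore gives

$$\langle|\hat c\cdot y|\rangle\ge1. \tag{1.3}$$

No factor vanishes at $\hat c$, so Lagrange's rule gives the likelihood equation

$$\Bigl\langle\frac{y}{\hat c\cdot y}\Bigr\rangle=\hat c. \tag{1.4}$$

The multiplier equals one, as is seen by taking the scalar product with $\hat c$.

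The score of one observation in a tangent direction $u\perp a$ is $2u\cdot y$. By (1.1), the Fisher information of the sample is the quadratic form $4n|u|^2$, whatever the basis. Its inverse on the tangent space is

$$\Sigma=\frac{I-aa^T}{4n}. \tag{1.5}$$

If $a_0\neq0$, substituting $u_0=-\sum_{i\ge1}a_iu_i/a_0$ recovers the coordinate form $4n(\delta_{ij}+a_ia_j/a_0^2)$ of the information given in [1].

## 2. Limit Distribution of the State Estimator

Assume (A) and (B), let $\hat c$ be a global maximizer, and put $h=\hat c-a$. Since $a$ and $\hat c$ are unit vectors, $a\cdot h=-|h|^2/2$. Hence

$$\hat c\cdot y=1+h\cdot y,\qquad\langle h\cdot y\rangle=h\cdot z-\tfrac12|h|^2. \tag{2.1}$$

We show that $h$ is asymptotically $z/2$.

**Step 1: consistency.** By the strong law, almost surely, for all $c$ in a countable dense subset of the sphere,

$$\langle|c\cdot y|\rangle\to\int|\psi_c\psi_a|=1-\frac12\int\bigl(|\psi_c|-|\psi_a|\bigr)^2 .$$

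The convergence is uniform on the sphere, because the left side has Lipschitz constant $\langle|y|\rangle$, which stays bounded. If $\hat c\to b$ along a subsequence, (1.3) thus forces $p_b=p_a$. By (B), $Ub=a$ for some symmetry $U$. Our choice of version gives

$$|\hat c-a|\le|U\hat c-a|=|\hat c-b|,$$

so $b=a$. By compactness, $h\to0$ almost surely.

**Step 2: rate of convergence.** For every real $t$,

$$|1+t|\le1+t+\tfrac12t^2\,\mathbf 1\{|t|>1\}. \tag{2.2}$$

For $t\ge-1$ this is obvious, and for $t<-1$ it says that $(t+2)^2\ge0$. Put $t=h\cdot y$ and average. By (1.3) and (2.1),

$$0\le h\cdot z-\tfrac12|h|^2+\tfrac12|h|^2\varepsilon_n,\qquad\varepsilon_n=\bigl\langle|y|^2\,\mathbf 1\{|h||y|>1\}\bigr\rangle .$$

Consequently,

$$(1-\varepsilon_n)\,|h|\le2|z|. \tag{2.3}$$

For each positive integer $R$, Step 1 gives $|h|<1/R$ eventually. The strong law then yields $\limsup\varepsilon_n\le\mathbb E\,|y|^2\mathbf 1\{|y|>R\}$. Since $\mathbb E|y|^2=s$ is finite, $\varepsilon_n\to0$ almost surely. By (1.2) and (2.3), $h=O_P(n^{-1/2})$.

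**Step 3: linearization.** Subtracting both sides of (1.4) from $\langle y\rangle$ gives the exact identity

$$z-h=Mh,\qquad M=\Bigl\langle\frac{yy^T}{1+h\cdot y}\Bigr\rangle. \tag{2.4}$$

The averages $\langle|y|^2\rangle$ converge almost surely. Hence $|y_n|^2/n\to0$, and so $\max_{k\le n}|y_k|=o(\sqrt n)$. By Step 2,

$$\delta_n=\max_{k\le n}|h\cdot y_k|\to0\quad\text{in probability}.$$

When $\delta_n<1$, the matrix $M$ differs in norm from $\langle yy^T\rangle$ by at most $\langle|y|^2\rangle\,\delta_n/(1-\delta_n)$. Thus $M\to I$ in probability, and (2.4) becomes

$$\hat c-a=\tfrac12z+o_P(n^{-1/2}). \tag{2.5}$$

Together with (1.2), this proves the first limit in (I.2). The second follows because $I-aa^T$ is an orthogonal projector of rank $s-1$ and

$$1-(\hat c\cdot a)^2=|h|^2-\tfrac14|h|^4. \tag{2.6}$$

**The case without (B).** The general principle invoked in [1, Sec. 1] asserts only that *some* solution of the likelihood equation has these properties. This needs no identifiability. Maximize $L$ over the compact set of unit vectors with $c\cdot y_k\ge0$ for all $k$. This set contains $a$, so the maximizer satisfies (1.3) and makes all the constraints strict. It therefore solves (1.4). The absolute value in (1.3) can now be dropped, and (2.1) gives $|h|\le2|z|$ directly. This replaces Steps 1 and 2, and Step 3 is unchanged.

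We have proved the following.

**Theorem.** *Let $\varphi$ be any finite real orthonormal system, and let $a$ be a unit vector satisfying (A). The Fisher information on the tangent space at $a$ is $4n$ times the identity. The likelihood equation has a solution $\hat c$ that converges to $a$ almost surely and satisfies (2.5) and (I.2). Its asymptotic covariance is the inverse information (1.5), so it is asymptotically efficient. If (B) also holds, these conclusions hold for every global maximizer of the likelihood, taken in its version nearest to $a$.*

## 3. Confidence Cone and Chi-Square Criteria

Assume (A) and (B). Let $\vartheta$ be the angle between $\hat c$ and $a$, and let $\chi^2_{s-1,\alpha}$ be the upper $\alpha$-quantile of the chi-square law. By (I.2),

$$\mathbb P\Bigl(\sin^2\vartheta\le\frac{\chi^2_{s-1,\alpha}}{4n}\Bigr)\to1-\alpha. \tag{3.1}$$

This is the confidence cone of [1]. The equivalent criterion $4n|\hat c-a|^2\Rightarrow\chi^2_{s-1}$ follows from (2.6).

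Now take two independent samples from $p_a$, with sizes $n_1,n_2\to\infty$ and estimation errors $h_1,h_2$. With $w=n_2/(n_1+n_2)$,

$$2\sqrt{\frac{n_1n_2}{n_1+n_2}}\,\bigl(\hat c^{(1)}-\hat c^{(2)}\bigr)=\sqrt w\;2\sqrt{n_1}\,h_1-\sqrt{1-w}\;2\sqrt{n_2}\,h_2 .$$

Along every subsequence on which $w$ converges, the right side tends in law to $N(0,I-aa^T)$. This gives the homogeneity criterion

$$\frac{4n_1n_2}{n_1+n_2}\,\bigl|\hat c^{(1)}-\hat c^{(2)}\bigr|^2\Rightarrow\chi^2_{s-1}. \tag{3.2}$$

## 4. Role of the Two Conditions

Suppose that (A) fails. The matrix $G=\mathbb E\,yy^T$ still satisfies $Ga=a$, but it has a unit eigenvector $u\perp a$ with eigenvalue $g<1$. The argument of Sec. 2 now gives $M\to G$, and hence

$$h=(I+G)^{-1}z+o_P(n^{-1/2}).$$

The limit variance of $\sqrt n\,u\cdot h$ is $g/(1+g)^2<1/4$, so (I.2) is false for these estimators. For example, a histogram bin of probability zero removes a degree of freedom.

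Suppose that (B) fails. Then two state vectors unrelated by any symmetry generate identically distributed samples. No estimator can be consistent at both, even up to symmetry. What survives is the existence of a suitable solution of the likelihood equation, and the theorem provides it.

## 5. Complex State Vectors. Mutually Complementing Experiments

The theorem does not depend on this section. In [1, Sec. 10], an analogous covariance formula is proposed for complex state vectors. That formula needs a correction, expressed by the complete information matrix of Bogdanov's later work [17]. The three steps above prove the corrected statement.

Consider finitely many independent experiments, such as coordinate and momentum measurements. Experiment $j$ has a complex orthonormal system $\varphi^{(j)}$ satisfying (A), and yields $n_j$ observations with density $|a^T\varphi^{(j)}|^2$. Let $n=\sum n_j$ and $n_j/n\to\pi_j>0$. Assume that these densities determine $a$ up to a phase. Choose the phase of the global maximizer so that $a^+\hat c\ge0$, where $+$ denotes Hermitian conjugation.

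For an observation from experiment $j$, let $y$ be the complex conjugate of $\varphi^{(j)}/(a^T\varphi^{(j)})$. In every experiment,

$$y^+a=1,\qquad\mathbb E_j\,y=a,\qquad\mathbb E_j\,yy^+=I.$$

Averages now run over the pooled sample, and $\mathbb E=\sum\pi_j\mathbb E_j$. Introduce the real scalar product $(u,v)=\operatorname{Re}u^+v$ and the real-linear operator

$$Hu=u+(\mathbb E\,yy^T)\,\bar u,\qquad\text{so that}\qquad(u,Hv)=2\,\mathbb E\,(u,y)(v,y). \tag{5.1}$$

Since $Ha=2a$ and $H(ia)=0$, the symmetric operator $H$ preserves $T=\{u:a^+u=0\}$. Assume that the information is nondegenerate, that is, $H$ is positive definite on $T$. The vector $z$ lies in $T$, and the central limit theorem gives $\sqrt n\,z\Rightarrow N(0,H/2)$ on this real space.

Step 1 applies with $|y^+c|$ in place of $|c\cdot y|$ and phases in place of symmetries. It gives $h\to0$ almost surely.

In Step 2, put $t=y^+h$ and replace (2.2) by

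$$|1+t|\le1+\operatorname{Re}t+\tfrac12(\operatorname{Im}t)^2+C|t|^2\min(1,|t|),$$

where $C$ is an absolute constant. This follows from Taylor's formula for $|t|\le1/2$ and from the triangle inequality otherwise. The last term averages to $o(|h|^2)$, by the same truncation at $|y|=R$. The strong law for second moments gives

$$\langle(\operatorname{Im}t)^2\rangle=|h|^2-\tfrac12(h,Hh)+o(|h|^2).$$

Since $\langle|1+t|\rangle\ge1$ and $\langle\operatorname{Re}t\rangle=(h,z)-\frac12|h|^2$, we obtain

$$\tfrac14(h,Hh)\le(h,z)+o(|h|^2).$$

The vector $h$ lies in $\mathbb Ra\oplus T$, where $H$ is positive definite. Therefore $h=O_P(n^{-1/2})$.

In Step 3, the likelihood equation is $\langle y/(1+\bar t)\rangle=\hat c$. The same subtraction and the same bound on $\max_k|y_k|$ give

$$z=h+\Bigl\langle\frac{yy^T}{1+\bar t}\Bigr\rangle\bar h=Hh+o_P(n^{-1/2}).$$

Consequently,

$$\sqrt n\,h\Rightarrow N\bigl(0,(2H)^{-1}\bigr)\ \text{on }T,\qquad2n\,(h,Hh)\Rightarrow\chi^2_{2s-2}. \tag{5.2}$$

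The second limit is the criterion of [17, Eq. (18)].

When $H$ is the identity on $T$, the first limit gives the covariance $(I-aa^+)/n$ of [1, Eq. (10.23)]. In general it does not. For coordinate and momentum measurements with two Chebyshev–Hermite functions and $a=(1,0)$, the eigenvalues of $H$ on $T$ are $2\pi_1$ and $2\pi_2$. The total limit variance is then $1/(4\pi_1\pi_2)$, whereas that formula gives $1$. The energy-constrained estimator of [1, Sec. 11] is not considered here.

**Conclusions**

The limit theorem for the root density estimator reduces to the central limit theorem for the single vector $y=\varphi/\psi_a$, whose first two moments are fixed by orthonormality. The arithmetic–geometric mean inequality removes the singular logarithm and yields both consistency and the rate of convergence. The likelihood equation then shows that the estimation error is asymptotically half the error of the sample mean of $y$. Efficiency, the basis-independent covariance, the confidence cone and the chi-square criteria all follow from this relation.
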